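# SEQUENTIAL AND PARALLEL COMPLEXITY OF THE GENERALIZED PAV ALGORITHM FOR MONOTONIC REGRESSION

Claude

*Autonomous unpublished manuscript*

**Abstract**

The generalized Pool-Adjacent-Violators algorithm (GPAV) follows a topological order of $n$ observations and solves the monotonic regression problem approximately in $O(n^2)$ time. We ask how fast its output can be computed by any method. For a given order, we obtain time $O(n\sqrt m\log n)$ for $m$ constraints, $n^{3/2}\log^{O(1)}n$ for any fixed number $p$ of explanatory variables, and $O(n\log^2 n)$ for $p=2$. We then prove lower bounds for unit weights and the two preferred sortings, SumComp and MinVal. For $p=4$, triangle detection reduces to GPAV. Hence the exponent $3/2$ is optimal among combinatorial algorithms, provided that the Boolean matrix multiplication conjecture holds. For $p=2$, varying one real response can make a fitted value jump $2^{\Omega(n)}$ times. It follows unconditionally that the GPAV solution needs $\Omega(n/\log n)$ rounds of polynomially many linear tests, whereas the optimal solution needs $O(\log n)$. For $p=2$ and small integer data, the GPAV solution is P-complete, whereas the optimal solution is computable in NC.

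*Mathematics subject classification:* 90C20, 90C35, 68Q17, 68Q25.

*Key words:* Monotonic regression, Pool-adjacent-violators algorithm, Topological order, Lower bounds, Parallel complexity.

## 1. Introduction

Let $G(N,E)$ be a directed acyclic graph with nodes $N=\{1,\dots,n\}$ and $m\ge1$ edges. Given responses $Y\in R^n$ and positive weights $w\in R^n$, the monotonic regression (MR) problem is

$$\begin{array}{ll}\min&\sum_{i=1}^n w_i(u_i-Y_i)^2\\ \text{s.t.}&u_i\le u_j\quad\forall (i,j)\in E.\end{array}\tag{1.1}$$

We denote its solution by $u^*$. In data fitting, the nodes are distinct points $X_i\in R^p$ with the component-wise order $\preceq$, and the graph need not be stored.

The GPAV algorithm [7] passes through the nodes in a topological order and returns a feasible point $u$. Burdakov, Grimvall and Sysoev [6] proved that some order gives $u=u^*$. They also compared eight sortings experimentally and preferred two. (SumComp) sorts the points by the sum of their components. (MinVal) repeatedly removes, among the minimal remaining nodes, one with the smallest response.

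The attraction of GPAV was its $O(n^2)$ running time, at a time when the general exact methods needed $O(n^4)$. It is argued in [6] that this cannot be improved, because there may be quadratically many non-redundant constraints. That argument does not cover sparse graphs, or orders given by coordinates. On rooted trees, pooling can be implemented in $O(n\log n)$ time with mergeable heaps [16]. For very large problems, a segmentation method was proposed in [20], but it computes a different approximation. We know of no earlier subquadratic bound for GPAV on general sparse graphs or on multivariate data, and of no lower bound beyond the size of the input.

Other methods for (1.1) have since become much faster [14, 18, 19]. For unit weights and polynomially bounded integer responses, $u^*$ can be found by $O(\log n)$ rounds of minimum cuts in disjoint subgraphs [13, 18]. With the randomized maximum flow algorithm of [9], this takes $(n+m)^{1+o(1)}$ time. It is natural to expect that the heuristic can be accelerated at least as much as the exact solution.

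We show that GPAV can be accelerated considerably, but that in several precise senses it is *harder* than the problem it approximates. Our lower bounds concern the output $u$, however it is computed. They hold for unit weights and for each of (SumComp) and (MinVal).

Section 2 states the algorithm and its basic properties. Section 3 gives three faster implementations. Section 4 reduces triangle detection to GPAV, which gives conditional lower bounds matching the exponents of the first two. Section 5 separates GPAV from exact MR in parallel computation for $p=2$, unconditionally for decision trees and under the assumption $\mathrm{P}\ne\mathrm{NC}$ for Boolean circuits. Section 6 draws conclusions.

## 2. GPAV Algorithm and Its Basic Properties

Let the nodes be numbered in a topological order. The algorithm maintains a partition of the treated nodes into *blocks*. The *value* $U_A$ of a block $A$ is the weighted mean of its responses. If an edge leads from a block $A$ to a different block $C$, then $A$ is a *predecessor* of $C$, and $C$ is a *successor* of $A$.

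**Algorithm GPAV.** For $k=1,\dots,n$, do:

1. Create the *current* block $B=\{k\}$.
2. While $B$ has a predecessor of value at least $U_B$, let $B$ absorb a predecessor of largest value.

Finally, set $u_i$ equal to the value of the block containing $i$.

Blocks other than the current one are called *finished*. Blocks never split, and each is connected by edges of $G$. There are fewer than $n$ absorptions, so a predecessor of largest value is requested fewer than $2n$ times. Running times count arithmetic operations and comparisons at unit cost.

Let $\tau$ be the value of the block most recently absorbed in the current iteration, with $\tau=\infty$ if there is none.

**Lemma 2.1.** *At every stage of the algorithm:*

(i) *values strictly increase along edges between distinct finished blocks;*

(ii) *$B$ and its predecessors have values at most $\tau$, and its successors have values greater than $\tau$.*

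*Moreover, the value attached to a treated node at the end of an iteration never increases in later iterations.*

*Proof.* We use induction. A new block $\{k\}$ has no successors, so (ii) holds when it is created. Suppose that $B$ absorbs $A$, and put $\tau'=U_A\le\tau$. The new value of $B$ is at most $\tau'$. The old predecessors of $B$ have values at most $\tau'$ by the choice of $A$, and its old successors have values above $\tau\ge\tau'$. By (i), the finished predecessors of $A$ have values below $\tau'$, and its finished successors have values above $\tau'$. Thus (ii) is preserved.

When the loop stops, all predecessors have values below $U_B\le\tau$, so (i) extends to $B$. Since $\tau$ never increases within an iteration, the final $U_B$ is at most the value of every block absorbed. This gives the last assertion. $\square$

**Lemma 2.2.** *The output does not depend on how ties in step 2 are broken. It is unchanged if $E$ is replaced by any edge set with the same transitive closure.*

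*Proof.* Absorbing one of several predecessors of largest value $\tau$ leaves $U_B\le\tau$ and brings in only predecessors of smaller value. Hence all of them are absorbed in succession.

Next, suppose that a path leads from a finished block $A$ to $B$, and follow it until it first enters $B$. By Lemma 2.1(i), either $A$ is a predecessor of $B$, or $B$ has a predecessor of strictly larger value. So the predecessors of largest value are the same for $E$ and for its transitive closure. $\square$

For points in $R^p$ we take $E$ to consist of all comparable pairs, unless stated otherwise. The next lemma transfers a lower bound for any order to (MinVal).

**Lemma 2.3.** *Consider an instance with unit weights and a given topological order, and let $K\ge\max_k|Y_k|$. Replace each node $k$ by two nodes $k',k''$ with*

$$Y_{k'}=K+k,\qquad Y_{k''}=2Y_k-K-k.$$

*Use the edges $(k',k'')$ for $k\in N$ and $(k'',l')$ for $(k,l)\in E$. Then GPAV with (MinVal) gives both copies of $k$ the original value $u_k$. If the original order comes from integer points in $R^p$, so does the new one.*

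*Proof.* Every response $Y_{k''}$ is smaller than every response $Y_{l'}$, and the latter increase with $l$. Hence (MinVal) produces the order $1',1'',2',2'',\dots$

Assume that, before $k'$ is treated, the blocks are the doubled blocks of the original run. Their values are at most $K$, so $k'$ absorbs nothing. Then $k''$ absorbs $k'$ and forms a block of value $Y_k$ and weight 2. The iteration continues as in the original run, with all weights doubled.

For points, place the copies at $2nX_k+(2k-1)\mathbf 1$ and $2nX_k+2k\mathbf 1$, where $\mathbf 1=(1,\dots,1)$. Let $k\ne l$. If $X_k\preceq X_l$, then $k<l$, and both copies of $k$ precede both copies of $l$. Otherwise some component of $2nX_k$ exceeds that of $2nX_l$ by at least $2n$, and no copy of $k$ precedes a copy of $l$. $\square$

## 3. Fast Implementations

In this section the weights and the topological order are arbitrary, and the order is part of the input. The only expensive step is to find a predecessor of largest value. The first two proofs use the familiar division into heavy and light objects (cf. [3, 8]).

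**Theorem 3.1.** *The GPAV solution can be computed in $O(n\sqrt m\log n)$ time and $O(n+m)$ memory.*

*Proof.* Keep the blocks in a union-find structure, and name each finished block by the iteration that finished it. Every block has a mergeable max-heap of *records*, which represent edges whose heads lie in the block. A record stores the edge and the name of the finished block that contained its tail when the record was written. Its key is the value of that block. The record is *fresh* if the named block still exists.

When $\{k\}$ is created, write a record for each edge entering $k$. When blocks merge, merge their heaps. To find a predecessor of largest value, repeat the following for the top record in the heap of $B$, until a block is returned or the heap is empty.

- If the tail is in $B$, discard the record.
- Otherwise, if the record is fresh, return the named block.
- Otherwise, remove the record, and let $j$ name the block now containing its tail. If a record has already been rewritten with the name $j$ in this iteration, discard the removed one. If not, rewrite it with the name $j$ and the value of that block, and reinsert it.

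In the last case, a record is discarded only when the heap holds another record with its tail in the same block. So every predecessor of a block is always represented in that block's heap. By the last assertion of Lemma 2.1, each key is an upper bound for the value of the finished block containing the tail. A fresh top record therefore names a predecessor of largest value.

At most $m$ records are discarded. To count the rewritings, call a finished block *heavy* if it contains the tails of at least $\sqrt m$ edges, and *light* otherwise. An edge is rewritten with a given name at most once, because the record then stays fresh as long as that block exists. There are $n$ names, so the light names cause at most $n\sqrt m$ rewritings. Within one iteration each name is used at most once, and at most $\sqrt m$ heavy blocks exist at its start. So the heavy names also cause at most $n\sqrt m$ rewritings.

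Each operation costs $O(\log n)$, and $m\le n\sqrt m$. $\square$

For points, even the number of non-redundant edges can be quadratic, so we avoid the graph altogether. We use range trees [5]. On a fixed set of at most $n$ points in fixed dimension, they support the following operations in polylogarithmic time: activating a point with a key, deactivating it, and finding the largest key among the active points below, or above, a query point. We write $\tilde O$ to hide polylogarithmic factors.

**Theorem 3.2.** *For points in $R^p$ with $p$ fixed, the GPAV solution can be computed in $\tilde O(n^{3/2})$ time.*

*Proof.* Put $b=\lceil\sqrt n\rceil$. Each block is divided into *groups* of exactly $b$ points and fewer than $b$ *loose* points. A group never changes once formed, so at most $\sqrt n$ groups ever arise. Write $S\to S'$ if $x\preceq y$ for some $x\in S$ and $y\in S'$. We maintain:

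- for each block $C$ and group $\Gamma$, the truth values of $\Gamma\to C$ and $C\to\Gamma$;
- for each group $\Gamma$, the block that owns it, a range tree on its points, and a heap of the finished blocks $C$ with $C\to\Gamma$, keyed by value;
- one range tree whose active points are the loose points of finished blocks, keyed by the value of their block.

A finished block $A$ is a predecessor of $B$ exactly when $x\preceq y$ for some $x\in A$ and $y\in B$. If $x$ is in a group $\Gamma$, then $A$ owns $\Gamma$ and $\Gamma\to B$. If $y$ is in a group, then $A$ is in the heap of that group. If both points are loose, then $x$ is an active point below $y$. Thus we find a predecessor of largest value by inspecting the owners other than $B$ of the groups with $\Gamma\to B$, inspecting the heap tops of the groups in $B$, and making one query per loose point of $B$. This takes $\tilde O(\sqrt n)$ time.

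When $\{k\}$ is created, one query per group decides $\Gamma\to\{k\}$. The relation $\{k\}\to\Gamma$ is false because the order is topological. When $B$ absorbs $A$, we remove $A$ from the heaps and deactivate its loose points. We then take the disjunctions of the truth values, update the owners and join the lists of loose points. At the end of the iteration we insert $B$ into the appropriate heaps and activate its loose points. Each of these steps takes $\tilde O(\sqrt n)$ time.

If an absorption leaves at least $b$ loose points in $B$, then $b$ of them form a new group. We build its range tree and query it with every treated point. This gives its truth values for all blocks, and hence its heap, in $\tilde O(n)$ time. It happens at most $\sqrt n$ times. $\square$

In the plane, a block can be replaced by two corners, as in the box representation of trapezoid graphs [11]. Let $\mathrm{lo}(A)$ and $\mathrm{hi}(A)$ be the component-wise minimum and maximum of the points in $A$.

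**Lemma 3.1.** *For $p=2$, a finished block $A$ is a predecessor of $B$ if and only if*

$$\mathrm{lo}(A)\preceq\mathrm{hi}(B)\quad\text{and}\quad U_A\le\tau.\tag{3.1}$$

*Proof.* Necessity follows from Lemma 2.1(ii). Conversely, assume (3.1), and suppose that no $x\in A$ is comparable with any $y\in B$. Then each $x$ lies strictly north-west or strictly south-east of each $y$. Two points lying north-west and south-east of a third point are incomparable. Hence the type of the pair $(x,y)$ does not change when $x$ is replaced by a comparable point of $A$, or $y$ by a comparable point of $B$.

Both blocks are connected, so all pairs have the same type. Then $\mathrm{lo}(A)$ exceeds $\mathrm{hi}(B)$ in one component, a contradiction. Thus $A$ is a predecessor or a successor of $B$, and $U_A\le\tau$ excludes the latter. $\square$

**Theorem 3.3.** *For $p=2$, the GPAV solution can be computed in $O(n\log^2n)$ time.*

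*Proof.* Build a balanced tree over the first components of the points. Each tree node stores the finished blocks $A$ for which $\mathrm{lo}(A)_1$ is in its range. It keeps them in a balanced search tree ordered by $U_A$ and augmented with subtree minima of $\mathrm{lo}(A)_2$. Inserting or deleting a block takes $O(\log^2n)$ time.

The condition $\mathrm{lo}(A)_1\le\mathrm{hi}(B)_1$ selects $O(\log n)$ tree nodes. In each of them, the last entry with $U_A\le\tau$ and $\mathrm{lo}(A)_2\le\mathrm{hi}(B)_2$ is found in $O(\log n)$ time. By Lemma 3.1, the best of these entries is a predecessor of largest value. Corners are merged in constant time, and there are $O(n)$ operations in all. $\square$

## 4. Lower Bounds for Sequential Computation

We now show that improving the exponents in Theorems 3.1 and 3.2 would improve combinatorial triangle detection. Testing one vertex per round is a standard idea from lower bounds for dynamic problems [1, 8]. Here the rounds have to be encoded in a single static instance, in which values can only decrease. The coordinates extend the well-known four-dimensional representation of the incidence order of a bipartite graph (see [21]).

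Let $V=\{1,\dots,\nu\}$, $M\subseteq V\times V$, and $S_r,T_r\subseteq V$ for $r=1,\dots,c$, where $c\le\nu$. A *hit* is a triple $(i,j,r)$ with $(i,j)\in M$, $i\in S_r$ and $j\in T_r$. Put $q=\nu+\sum_r(|S_r|+|T_r|)$.

**Lemma 4.1.** *In near-linear time one can construct either of the following instances, with unit weights and integer responses of size $O(n^2)$:*

(a) *a graph with $n=O(q)$ and $m=O(q+|M|)$, together with a topological order;*

(b) *a set of $n=O(q+|M|)$ integer points in $R^4$ with $O(n)$ non-redundant edges, ordered by (SumComp).*

*In both cases, knowing each component of the GPAV solution with error below $1/4$ decides whether a hit exists.*

*Proof.* We use chains $P_i$ and $Q_j$ for $i,j\in V$. Every chain node has a *time* and a *target*, and each chain is directed by increasing time.

- Let $r_1<\dots<r_l$ be the rounds with $i\in S_r$, and put $r_{l+1}=c+1$. The chain $P_i$ has a node with time $0$ and target $-2r_1$. For $s=1,\dots,l$, it has a node with time $2r_s+2$ and target $-2r_{s+1}$.
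- The chain $Q_j$ has a node with time $1$ and target $1$. For each $r$ with $j\in T_r$, it has a node with time $2r+1$ and target $-2r-1$.

The targets strictly decrease along each chain. In (a), for each $(i,j)\in M$, we add an edge from the first node of $P_i$ to the first node of $Q_j$, and we order the nodes by time.

In (b), we add instead a *link* node with response $0$ at $(i,-i,j,-j)$ for each $(i,j)\in M$. The nodes of $P_i$ and $Q_j$ with time $t$ are placed at

$$(i,\,-i,\,\nu+t,\,\nu+t)\qquad\text{and}\qquad(\nu+t,\,\nu+t,\,j,\,-j),$$

respectively. Different chains are incomparable. The link for $(i,j)$ is a minimal node and precedes exactly the nodes of $P_i$ and $Q_j$. (SumComp) treats the links first, and then the chain nodes by time. The order among equal times will not matter. By Lemma 2.2 we may use only the non-redundant edges.

We choose the responses so that each chain forms one block, whose value is its latest target. The first node of $Q_j$ has response $1$. The first node of $P_i$ has response $-2r_1(d_i+1)$, where $d_i$ is the number of links below it, with $d_i=0$ in (a). It absorbs these links and attains its target. The first node of $Q_j$ then absorbs nothing, because its predecessors have negative values.

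Consider a later node with target $U'$. If the block of its chain is planned to have size $W$ and value $U>U'$ at that moment, give the node the response $(W+1)U'-WU<U$. It absorbs that block and attains the value $U'$.

The block of $P_i$ has no predecessors. The predecessors of the block of $Q_j$ are the blocks of the $P_i$ with $(i,j)\in M$. So the run follows the plan until some $Q_j$ absorbs such a $P_i$. While it follows the plan, the value of $P_i$ at time $2r+1$ is $-2r$ if $i\in S_r$, and at most $-2r-2$ otherwise. Hence, when $Q_j$ drops to $-2r-1$, it absorbs a predecessor exactly when $(i,j,r)$ is a hit for some $i$.

If a hit exists, then for some $(i,j)\in M$ the first nodes of $P_i$ and $Q_j$ enter the same block and receive equal fitted values. If there is no hit, every $P_i$ ends with value $-2c-2$ and every $Q_j$ with value at least $-2c-1$. Errors below $1/4$ leave these cases distinguishable. $\square$

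**Theorem 4.1.** *Suppose that an algorithm computes the GPAV solution, with error below $1/4$ in each component, for unit weights and polynomially bounded integer data.*

(i) *If it takes $O(n^\gamma)$ time, $\gamma>1$, on points in $R^4$ under (SumComp) or under (MinVal), then a triangle in a graph with $\mu$ edges can be detected in $O(\mu^\gamma)$ time.*

(ii) *If, for some $1\le\alpha<2$ and $\varepsilon>0$, it takes $O(n^{1+\alpha/2-\varepsilon})$ time on graphs with $m\le n^\alpha$ under (MinVal), then a triangle in a graph with $\nu$ vertices can be detected in $O(\nu^{3-\varepsilon'})$ time for some $\varepsilon'>0$.*

*Proof.* Delete the isolated vertices of the given graph, and let $M$ be its adjacency relation. To a vertex $r$ we associate a round in which $S_r=T_r$ is the neighbourhood of $r$. A hit is then a triangle.

For (i), use one round for every vertex. Lemma 4.1(b) gives $n=O(\mu)$. For (MinVal), apply Lemma 2.3 as well.

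For (ii), put $\kappa=2/\alpha-1\in(0,1]$, and split the vertices into $O(\nu^{1-\kappa})$ batches of at most $\nu^\kappa$ rounds. For each batch, Lemmas 4.1(a) and 2.3 give an instance with $O(\nu^{1+\kappa})$ nodes and $O(\nu^2)$ edges. Adding isolated nodes, we obtain $m\le n^\alpha$ with $n=\Theta(\nu^{2/\alpha})$. The total time is

$$\nu^{1-\kappa}\cdot\tilde O\big(\nu^{2+\kappa-2\varepsilon/\alpha}+\nu^2\big)=\tilde O\big(\nu^{3-2\varepsilon/\alpha}+\nu^{3-\kappa}\big).\qquad\square$$

Two conjectures from [1] turn these reductions into lower bounds.

The first is that, for some $\delta>0$, triangle detection needs $\mu^{1+\delta-o(1)}$ time. The classical upper bound $\mu^{2\omega/(\omega+1)}$ of [3], where $\omega$ is the matrix multiplication exponent, is $\mu^{4/3}$ even if $\omega=2$. Under this conjecture, the GPAV solution in $R^4$ needs $n^{1+\delta-o(1)}$ time, although $u^*$ can be found on the same instances in $n^{1+o(1)}$ time.

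The second is that Boolean matrices of order $\nu$ cannot be multiplied in $O(\nu^{3-\varepsilon})$ time by a combinatorial algorithm. This customary but informal term excludes fast algebraic matrix multiplication. By [22], the conjecture is equivalent to the same statement for triangle detection. Since $\mu\le\nu^2$, it implies that, among combinatorial algorithms, the exponent in Theorem 3.2 is optimal for every $p\ge4$. It also implies that the exponent in Theorem 3.1 is optimal at every density $m=n^\alpha$ with $1\le\alpha<2$.

Other conjectures of this kind have recently been refuted [2], which is why we have stated Theorem 4.1 as a reduction. The next section does not use either conjecture.

## 5. Lower Bounds for Parallel Computation

Throughout this section, $p=2$ and the weights are equal to one.

We first consider decision trees for a fixed set of points and real responses. In one *round*, a tree of width $s$ and degree $d$ chooses at most $s$ polynomials in $Y$ of degree at most $d$, and learns their signs. The choice may depend on all earlier outcomes, and all other computation is free. Comparisons of block values are tests of degree one. GPAV itself runs in $O(n)$ rounds of width $O(n^2)$ and degree one.

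The optimal solution needs far fewer rounds. The following proposition combines the classical lower-set description of $u^*$ [4] with a doubling version of the dynamic programming approach of [17].

**Proposition 5.1.** *The blocks of $u^*$ can be found in $O(\log n)$ rounds of polynomial width and degree one. For integer data, $u^*$ is computable in NC.*

*Proof.* Let $F(k)$ be the minimum of $\sum_{i\in L}Y_i$ over lower sets $L$ of size $k$. Let $F^*(k)$ be the sum of the $k$ smallest components of $u^*$. The optimality conditions give $\sum_{i\in L}(Y_i-u_i^*)\ge0$ for every lower set $L$, with equality for the sublevel sets of $u^*$. Hence $F\ge F^*$, with equality at the vertices of the convex function $F^*$. So $F^*$ is the greatest convex minorant of $F$. Its slopes are the values of $u^*$, and at each vertex the minimizing lower set is the corresponding sublevel set.

It remains to compute $F$ and its minimizers. Number the points by their first components, and let $\rho_i$ be their ranks by second components. In both cases, break ties by the other component. The lower sets are exactly the sets $\{i:\rho_i\le h_i\}$ with integers $n\ge h_1\ge\dots\ge h_n\ge0$.

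For an interval of indices, tabulate a choice of the $h_i$ that minimizes the sum of the selected responses, given the first $h_i$, the last $h_i$ and the number of selected points. An entry for the union of two adjacent intervals is a minimum of polynomially many sums of two entries. One round of pairwise comparisons finds all these minima. After $O(\log n)$ doublings we have $F$, and one more round, comparing all slopes, gives its minorant.

For integer data, each round consists of polynomially many arithmetic operations and comparisons, and is in NC. $\square$

Each $u_i^*$ is a continuous nondecreasing function of each response [4]. The GPAV solution behaves very differently.

**Theorem 5.1.** *For every $\sigma\ge1$ there are $n=7\sigma+1$ points in the plane, fixed responses $Y_2,\dots,Y_n$, a node $a$ and a number $\theta$ with the following property. For $Y_1=x\in[0,2^\sigma)$, the GPAV solution under (SumComp) satisfies*

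$$u_a=\theta-1\ \text{ if }\lfloor x\rfloor\text{ is odd},\qquad u_a<\theta-2\ \text{ if }\lfloor x\rfloor\text{ is even}.\tag{5.1}$$

*Proof.* Node $k$ is placed at $(2nk,\eta_k)$ with a *height* $\eta_k\in[0,2n)$, so (SumComp) treats the nodes in the order of their numbers. Node 1 has height $0$. It is followed by stages $t=1,\dots,\sigma$ of seven nodes each. Each stage removes one binary digit of $x$.

Put $\delta=2^{\sigma-t}$ and $e=5(t-1)$. The nodes of stage $t$ are, in order, as follows. The number $\theta_t$ is defined below.

| node | $g$ | $z_1$ | $a$ | $h$ | $z_2$ | $b$ | $z_3$ |
|---|---|---|---|---|---|---|---|
| height | $e+2$ | $e+1$ | probe | $e+4$ | $e+3$ | probe | $e+5$ |
| response | $\theta_t$ | drain | $\theta_t-\delta$ | $\theta_t-\delta$ | drain | $\theta_t-2\delta$ | drain |

A *probe* with number $k$ has height $2n-k$. It lies above all earlier nodes that are not probes, and it precedes no node. So a probe that absorbs nothing in its own iteration stays alone forever.

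A *drain* has response $-2nK$. Here $K$ is chosen, separately for each drain, to exceed $|\theta_t-2\delta|$ and the absolute values of all earlier responses, for all $x\in[0,2^\sigma)$. Throughout the iteration of a drain, the current block has value below $-K$. It therefore absorbs blocks until it has no predecessor, and it ends with a value below $\theta_t-2\delta$.

We prove the following by induction. Before stage $t$, all treated nodes except some solitary probes form one block $Z$. It has $W=6t-5$ nodes, and its responses have the sum

$$W\theta_t+y-\delta,\qquad y=x\bmod 2\delta,\tag{5.2}$$

where $\theta_t$ does not depend on $x$. For $t=1$, this holds with $\theta_1=2^{\sigma-1}$. Note that $z_1$ does not lie above $g$, and $z_2$ lies above $g$ but not above $h$.

*Case $y<\delta$.* Here $U_Z<\theta_t$, so $g$ stays alone. The drain $z_1$ absorbs $Z$. The probe $a$ absorbs $g$ and reaches the value $\theta_t-\delta/2$. Then $h$ absorbs $\{g,a\}$ and reaches $\theta_t-2\delta/3$. Neither of them absorbs $Z$. The drain $z_2$ absorbs $\{g,a,h\}$ and $Z$. The probe $b$ now has only the predecessor $Z$, and stays alone. Finally $z_3$ absorbs $Z$.

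*Case $y\ge\delta$.* Here $g$ absorbs $Z$, and $z_1$ absorbs the result. Both $a$ and $h$ have only the predecessor $Z$, and absorb nothing. The drain $z_2$ absorbs $Z$ but not $h$. The probe $b$ absorbs $h$, reaches $\theta_t-3\delta/2$, and stops. Finally $z_3$ absorbs $\{h,b\}$ and $Z$.

In both cases $Z$ gains $g,h,z_1,z_2,z_3$ and exactly one probe, namely $a$ in the first case and $b$ in the second. Since $Y_b=Y_a-\delta$, the new sum is $C+y$ in the first case and $C+y-\delta$ in the second, where $C$ does not depend on $x$. In both cases this equals $C+(x\bmod\delta)$. Defining $\theta_{t+1}$ by $(W+6)\theta_{t+1}-\delta/2=C$ completes the induction.

In the last stage, $\delta=1$, and the second case occurs exactly when $\lfloor x\rfloor$ is odd. Thus (5.1) holds for the probe $a$ of that stage, with $\theta=\theta_\sigma$. $\square$

By Lemma 2.3, the same behaviour occurs under (MinVal) with $14\sigma+2$ points, again with only one response varying. We now count pieces along a line, in the manner of Mulmuley [15].

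**Corollary 5.1.** *On these point sets, a decision tree of width $s$ and degree $d$ that decides for all $Y$ whether $u_a\ge\theta-1$ needs at least $\sigma/\log_2(2sd+1)$ rounds. For polynomial width and degree, this is $\Omega(n/\log n)$.*

*Proof.* Restrict $Y$ to the segment parametrized by $x$. On an interval where all earlier outcomes are constant, those tests of the next round that do not vanish identically have at most $sd$ roots in total. They split the interval into at most $2sd+1$ intervals or points on which all signs are constant. After $R$ rounds there are at most $(2sd+1)^R$ pieces, and the answer is constant on each. By (5.1), the integers $0,1,\dots,2^\sigma-1$ lie in different pieces. $\square$

The bound is within a logarithmic factor of the $O(n)$ rounds used by GPAV. It also applies to a parallel machine with polynomially many processors that accesses the responses only through arithmetic operations and comparisons. In $R$ steps such a machine makes tests of degree $2^{O(R)}$, so $R=\Omega(\sqrt n)$.

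Theorem 5.1 uses very large numbers, and it says nothing about machines that can read their binary digits. For those we prove P-completeness, as is known for other greedy procedures [10].

A *wall circuit* has finitely many sites $(\ell,j)$ with $1\le\ell\le L$ and $j\equiv\ell\pmod 2$. Each site computes either the OR or the NOR of the sites $(\ell-1,j\pm1)$. Absent sites have value $0$.

**Lemma 5.1.** *Evaluating a given site in the last row of a wall circuit is P-hard under logarithmic-space reductions.*

*Proof.* This is a form of the planar circuit value theorem [12]. An OR site with one absent input is a wire, and a NOR site with one absent input is a negation. Wires can move left or right, split, and meet in a gate. So every fixed planar layered Boolean circuit has a wall layout of constant size.

In particular, two adjacent signals can be exchanged by $(a,b)\mapsto(a,a\oplus b,b)\mapsto(b,a)$. Each exclusive-or is planar, since $a\oplus b=(a\wedge\neg c)\vee(\neg c\wedge b)$ with $c=a\wedge b$.

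Given a circuit of NOR gates, reserve one track for each gate and each input, at a sufficiently large constant spacing and initially carrying $0$. Set the inputs by negations. To evaluate a gate, move its track past the other tracks and back by exchanges. When its signal $z$ passes an operand $a$, apply $(a,z)\mapsto(a,a\vee z)$. Then negate $z$. This regular layout can be generated in logarithmic space. $\square$

**Theorem 5.2.** *For points in the plane, unit weights and polynomially bounded integer data, it is P-complete to decide whether a given component of the GPAV solution is at least a given integer. This holds under (SumComp) and under (MinVal).*

*Proof.* Membership in P is clear. By Lemma 2.3, it suffices to reduce wall circuits to GPAV under (SumComp).

Write $[t,x]$ for the point $(t+x,t-x)$. Then $[t,x]\preceq[t',x']$ exactly when $|x-x'|\le t'-t$, and (SumComp) sorts by the *time* $t$. For each site $(\ell,j)$ we introduce:

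- a *first gate* at $[5\ell,3j]$;
- if it is an OR site, a *second gate* at $[5\ell+2,3j]$ and a *drain* at $[5\ell+3,3j+2]$;
- if $\ell<L$, a *drain* at $[5\ell+6,3j]$.

The *output* of a site is its last gate. Put $\Lambda=5L+3$. A gate with time $t$ has response $-t$, and every drain has response $-n(\Lambda+1)$.

Call a block, and its nodes, *dead* if it contains a drain, and *live* otherwise. Dead blocks have values at most $-\Lambda-1$. At time $t$, live blocks have values at least $-t\ge-\Lambda$. This gives three facts.

1. Every node preceding a treated drain is dead, by Lemma 2.1(i).
2. If a gate has a live node below it when it is treated, it enters the same block as one such node.
3. Otherwise the gate remains a live singleton at least until a node above it is treated.

We claim that, after time $5\ell+3$, the live nodes are exactly the outputs of the sites in row $\ell$ with value $1$. Assume this for row $\ell-1$. For $\ell=1$ there are no earlier nodes.

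The first gate of $(\ell,j)$ lies above the outputs of $(\ell-1,j\pm1)$, and above no other output of that row. The drains with time $5\ell+1$ cover all outputs of row $\ell-1$, and lie above no gate of row $\ell$. By facts 1–3, the live nodes after time $5\ell+1$ are exactly the first gates of row $\ell$ whose two inputs are $0$.

The second gate and the drain with time $5\ell+3$ of an OR site both lie above the first gate of that site. They lie above no other gate of row $\ell$. By facts 1–3 again, after time $5\ell+3$ that first gate is dead, and the second gate is live exactly when the first was already dead after time $5\ell+1$. The live first gates of NOR sites are unaffected. This proves the claim.

Thus a site in row $L$ has value $1$ exactly when the fitted value of its output is at least $-\Lambda$. $\square$

## 6. Conclusions

The quadratic running time of GPAV can be reduced without changing its output. It becomes $O(n\sqrt m\log n)$ on graphs, $\tilde O(n^{3/2})$ in any fixed dimension, and $O(n\log^2n)$ for two explanatory variables. Under the Boolean matrix multiplication conjecture, no combinatorial algorithm improves the first exponent, or the second when $p\ge4$.

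An optimal order in the sense of [6] need not be the expensive one to follow. For $p=4$ and small integer data, reproducing GPAV under (SumComp) or (MinVal) is at least as hard as triangle detection, on instances where $u^*$ is computable in almost linear time. For $p=2$ and unit weights, it needs $\Omega(n/\log n)$ rounds of polynomially many linear tests, against $O(\log n)$ for $u^*$.

These are worst-case statements, and we have not tested the implementations numerically. For $p=3$, we do not know where the sequential exponent lies between $1$ and $3/2$. We also do not know whether fast matrix multiplication can bring it below $3/2$ for $p\ge4$.
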